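# Sharp Thresholds for Inexact Steps in a Trust-Region Method for Nonsmooth Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In [R. J. Baraldi and D. P. Kouri, *Optimization Letters*, 18 (2024)], a proximal trust-region method is analyzed under two restrictions on its subproblem solver: a small relative tolerance and a fixed cap on inner iterations. We determine how far each can be relaxed near a solution where the smooth term is strongly convex with condition number $\kappa$.

For every proximal step size, we compute the exact worst-case tolerance threshold for q-linear convergence. With the best step size, it is $1/\kappa$ in the Hilbert norm. For $C^2$ smooth terms, it is $1/\sqrt\kappa$ in the energy norm, and an $\ell^1$-regularized quadratic shows that no norm does better. Thus the Dembo–Eisenstat–Steihaug theorem, which permits any tolerance below one, does not extend to this problem class. For each such $L^1$-regularized problem with Hessian $\alpha I$ plus compact, strict complementarity and a free boundary, it extends exactly when the step size is $1/\alpha$.

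Finally, we drop the tolerance and consider Taylor models, with a Lipschitz Hessian and a Lipschitz nonsmooth term. The radius stays away from zero if iteration $k$ takes $o(\sqrt k)$ inner Armijo steps, but it can collapse with $\varepsilon\sqrt k$ steps.

**Keywords:** Nonsmooth Optimization, Trust Region, Inexact Newton Method, Forcing Term, Error Bound, Sparse Control

**MSC Classification:** 49M15, 49M37, 65K05, 65K10, 90C30

## 1 Introduction

We study how inexactly the subproblems of the trust-region method in [1, 2] may be solved before its local convergence properties fail. The method addresses the problem

$$\min_{x\in X}\; F(x):=f(x)+\phi(x) \tag{1}$$

on a real Hilbert space $X$, with $f$ smooth and $\phi$ convex. For a fixed step size $t>0$, called $r_0$ in [1], stationarity is measured by

$$G(x):=\tfrac1t\big(x-\operatorname{Prox}_{t\phi}(x-t\nabla f(x))\big).$$

Iteration $k$ replaces $f$ with a model $f_k$, which has a corresponding map $G_k$. The subproblem solver may stop at a point $x$ with

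$$\|G_k(x)\|\le\tau_k\|G_k(x_k)\|. \tag{2}$$

Suppose that $x_k\to\bar x$ and that, near $\bar x$, the functions $f$ and $f_k$ are $\lambda$-strongly convex with $L$-Lipschitz gradients. Put $\kappa:=L/\lambda$. For asymptotically accurate models, [1, Th. 3] asserts q-linear convergence if $\tau_k\to\bar\tau$ and

$$\bar\tau<\frac{\lambda}{1+tL}\min\Big\{t,\frac{2\lambda}{L^2}\Big\}. \tag{3}$$

This bound is below $2/\kappa^2$ for every $t$. The proof relies on [1, Th. 2], which keeps the radius away from zero when the number $n_k$ of inner iterations is bounded.

When $\phi=0$, neither restriction is essential. Dembo, Eisenstat and Steihaug [3] showed that every $\bar\tau<1$ gives q-linear convergence in the norm $\|\nabla^2f(\bar x)\,\cdot\,\|$, and Cauchy decrease suffices to control the radius [4, Sect. 6.5]. The argument based on a bounded number of inner iterations comes from Lin and Moré [5].

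For nonsmooth $\phi$, the authors of [6, 7] use tests of the form (2) and prove linear convergence for sufficiently small tolerances. Later work treats nonconvex problems [8], Hilbert spaces [9], degenerate solutions [10] and inexact proximity operators [11]. Tight constants for a relative error criterion in the proximal gradient method appear in [12]. We know of no result that identifies the largest admissible tolerance in (2), or that decides whether a change of norm removes the restriction.

Under the local assumptions in Sections 2 and 3, we prove the following.

1. In the norm of $X$, the worst-case q-factor is exactly $\bar\tau/\tau_X$, with $\tau_X$ given in (9). The largest value of $\tau_X$ over $t$ is $1/\kappa$. The formula also shows that (3) is not sufficient for some very well-conditioned problems.
2. If $f$ is $C^2$, the worst-case q-factor in the energy norm is exactly $\bar\tau/\min\{t\lambda,(tL)^{-1}\}$. No norm has a better worst case, even if it is chosen after seeing the iterates. The best possible threshold is therefore $1/\sqrt\kappa$.
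3. Let $X=L^2$, let $\phi$ be an $L^1$ penalty, and let $\nabla^2f(\bar x)-\alpha I$ be compact. For *every* such problem with strict complementarity and a free boundary, the threshold in the best norm is $\min\{t\alpha,(t\alpha)^{-1}\}$.
4. Suppose that (2) is not imposed, as in [1, Th. 2]. For Taylor models with $\nabla^2f$ and $\phi$ Lipschitz, the cap on $n_k$ can be relaxed to $o(\sqrt k)$, but not to $\varepsilon\sqrt k$.

The first three results concern whether each step moves closer to $\bar x$, since r-linear convergence holds for every $\bar\tau<1$. Our examples select trial points that the assumptions of [1] permit. We do not claim that a particular solver generates them.

The basic tool is the pair of exact bi-Lipschitz constants of $G$ for all $t>0$. The lower one sharpens Pang's error bound constant $\lambda/(1+tL)$ [13]. For $t\le2/(\lambda+L)$, it already follows from the contraction factor of the proximal gradient step [14], as does the sufficiency of $\bar\tau<1/\kappa$ at $t=2/(\lambda+L)$. We start from an inequality familiar from projection methods [15, 16] and read it geometrically, in the spirit of [17]. The energy norm estimate uses the contraction factor of the reflected resolvent [18].

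Section 2 contains the estimates for $G$. Section 3 describes the algorithm, and Section 4 gives a procedure for building worst-case runs. The thresholds for $\tau_k$ and $n_k$ are proved in Sections 5 and 6.

## 2 Notation and Residual Estimates

We use two assumptions on the problem data.

**H1** *The function $\phi$ is proper, closed and convex, and $-\nabla f(\bar x)\in\partial\phi(\bar x)$. On an open ball $U$ centered at $\bar x$, the function $f$ is Fréchet differentiable and $\nabla f$ is $\lambda$-strongly monotone and $L$-Lipschitz, where $0<\lambda\le L$.*

**H2** *The function $f$ is twice continuously differentiable on $U$.*

Under H2, we write $B:=\nabla^2f(\bar x)$ and define the energy norm by $\|u\|_B:=\langle Bu,u\rangle^{1/2}$. We also set

$$h(x):=\|G(x)\|,\qquad E(x):=F(x)-F(\bar x),\qquad \sigma:=\tfrac12(L+\lambda),\qquad R:=\tfrac t2(L-\lambda).$$

By H1, $h(\bar x)=0$ and

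$$E(x)\ge f(x)-f(\bar x)-\langle\nabla f(\bar x),x-\bar x\rangle\ge\tfrac\lambda2\|x-\bar x\|^2\qquad\forall\,x\in U. \tag{4}$$

Several of our examples have the form

$$X=\mathbb R^n,\qquad f(x)=\tfrac12\langle Bx,x\rangle+\textstyle\sum_ix_i,\qquad\phi(x)=\|x\|_1, \tag{5}$$

with $B$ symmetric positive definite. Here $\bar x=0$. For small $x$, soft thresholding gives $\operatorname{Prox}_{t\phi}(x-t\nabla f(x))=\min\{x-tBx,0\}$, where minima and maxima are componentwise. Hence, near zero,

$$tG(x)=\max\{x,tBx\},\qquad E(x)=\tfrac12\langle Bx,x\rangle+2\textstyle\sum_i\max\{x_i,0\}. \tag{6}$$

Our first lemma confines differences of $G$ to a ball.

**Lemma 1** *Let H1 hold and let $x,y\in U$. Define $u:=x-y$, $v:=t(\nabla f(x)-\nabla f(y))$, $w:=t(G(x)-G(y))$ and $a_\pm:=\frac12(\|u+v\|\pm\|u-v\|)$. Then*

$$\|v-t\sigma u\|\le R\|u\|,\qquad\|2w-(u+v)\|\le\|u-v\|, \tag{7}$$

$$a_-\le\|w\|\le a_+,\qquad a_-a_+=\langle u,v\rangle,\qquad a_-^2+a_+^2=\|u\|^2+\|v\|^2. \tag{8}$$

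*Proof* Restrict $f$ to $y+\operatorname{span}\{u,v\}$ and mollify it near the segment $[x,y]$. The Hessians of the mollified function have spectra in $[\lambda,L]$. Integrating them along the segment and passing to the limit gives the first inequality in (7).

Since $G(x)-\nabla f(x)\in\partial\phi(x-tG(x))$, monotonicity of $\partial\phi$ gives $\langle w-v,u-w\rangle\ge0$. This is equivalent to the second inequality in (7). The bounds in (8) follow from the triangle inequality, and the identities follow by expansion. □

Let $t_-:=(\sigma L)^{-1/2}$ and $t_+:=(\sigma\lambda)^{-1/2}$. For $t\notin[t_-,t_+]$, define

$$\ell(t):=\frac1t\sqrt{\frac{1-t^2\lambda L}{1-t^2\sigma^2}}.$$

The numerator and denominator are both positive for $t<t_-$ and both negative for $t>t_+$. We set

$$\ell_-:=\begin{cases}\lambda,&t\le t_+,\\ \ell(t),&t>t_+,\end{cases}\qquad \ell_+:=\begin{cases}\ell(t),&t<t_-,\\ L,&t\ge t_-,\end{cases}\qquad \tau_X:=\frac{\ell_-}{\ell_+},\qquad\tau_B:=\min\Big\{t\lambda,\frac1{tL}\Big\}. \tag{9}$$

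**Theorem 1** *If H1 holds, then*

$$\ell_-\|x-y\|\le\|G(x)-G(y)\|\le\ell_+\|x-y\|\qquad\forall\,x,y\in U. \tag{10}$$

*Both constants are attained. For each sign, there are a symmetric $2\times2$ matrix $B_\pm$ with eigenvalues $\lambda,L$ and a unit vector $u_\pm\ge0$ such that problem (5) with $B=B_\pm$ has $h(\pm\epsilon u_\pm)=\ell_\pm\epsilon$ for all small $\epsilon>0$.*

*Proof* Scale the vectors in Lemma 1 so that $\|u\|=1$. Then $0<a_-\le1\le a_+$. By (8), the first inequality in (7) reads $\Psi(a_-,a_+)\le0$, where

$$\Psi(a,b):=a^2+b^2-2t\sigma ab+t^2\lambda L-1.$$

The function $\Psi$ is symmetric, $\Psi(a,1)=(a-t\lambda)(a-tL)$, and

$$\Psi(a,b)=(b-t\sigma a)^2+(1-t^2\sigma^2)a^2-(1-t^2\lambda L). \tag{11}$$

Suppose $t\le t_+$ and $a_-<t\lambda$. Then $t\sigma a_-<1$, so $\Psi(a_-,\cdot)$ increases on $[1,\infty)$. This gives the contradiction $\Psi(a_-,a_+)\ge\Psi(a_-,1)>0$.

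Similarly, suppose $t\ge t_-$ and $a_+>tL$. Then $t\sigma a_+>1$, so $\Psi(a_+,\cdot)$ decreases on $(0,1]$. This gives the contradiction $\Psi(a_+,a_-)\ge\Psi(a_+,1)>0$.

If $t>t_+$, then (11) with $a=a_-$ gives $a_-\ge t\ell(t)$. If $t<t_-$, then (11) with $a=a_+$ gives $a_+\le t\ell(t)$. Together with (8), these four cases prove (10).

For attainment, let $B=\operatorname{diag}(\lambda,L)$, $\|u\|=1$ and $v=tBu$. Then $\Psi(a_-,a_+)=0$. If $Bu=bu$, then $a_-=\min\{1,tb\}$ and $a_+=\max\{1,tb\}$. Eigenvectors therefore give $a_-=t\lambda$ when $t\le t_+$, and $a_+=tL$ when $t\ge t_-$.

At an eigenvector, the ratio $a_+/a_-$ equals $\max\{tb,1/(tb)\}$. If $t>t_+$, this ratio is at most $t\sigma$ for $b=\lambda$ and at least $t\sigma$ for $b=L$. By continuity, some $u$ has $a_+=t\sigma a_-$, and (11) gives $a_-=t\ell(t)$. If $t<t_-$, the ratio is at least $1/(t\sigma)$ for $b=\lambda$ and at most $1/(t\sigma)$ for $b=L$. Some $u$ then has $a_-=t\sigma a_+$, and so $a_+=t\ell(t)$.

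It remains to realize $a_\pm$ in (5) for a given $u$. Let $\vartheta:=\|u-v\|/\|u+v\|<1$. Some reflection of the plane maps $u-v$ to $\vartheta(u+v)$. Express $B$, $u$ and $v$ in an orthonormal eigenbasis of this reflection, with signs chosen so that $u+v\ge0$. Then $|u-v|=\vartheta(u+v)$ componentwise, and

$$\max\{u,v\}=\tfrac{1+\vartheta}2(u+v),\qquad\min\{u,v\}=\tfrac{1-\vartheta}2(u+v)\ge0.$$

Thus $u\ge0$, and (6) gives $t\,h(\pm\epsilon u)=\epsilon a_\pm$. □

The analyses in [1, 6, 7] derive their error bounds from strong monotonicity of $G$, which [1, Lem. 2] establishes for $t<2\lambda/L^2$. See [19] for earlier sufficient conditions. The next result is the sharp form of that lemma. For large $\kappa$, it shows that monotonicity can fail at $t=(\lambda L)^{-1/2}$, the step size that maximizes $\tau_B$.

**Proposition 1** *The largest constant $\ell_0$ for which H1 implies $\langle G(x)-G(y),x-y\rangle\ge\ell_0\|x-y\|^2$ on $U$ is*

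$$\ell_0=\lambda\quad\text{if }\ t\le\frac4{L+3\lambda},\qquad\ell_0=\frac1t-\frac{t(L-\lambda)^2}{16(t\sigma-1)}\quad\text{otherwise}.$$

*It is positive if and only if $t(\sqrt L-\sqrt\lambda)^2<4$.*

*Proof* Let $\|u\|=1$, $d:=u-v$, $\nu:=t\sigma-1$ and $\Sigma:=\langle d,u\rangle+\|d\|$. By (7), $\|d+\nu u\|\le R$ and $\langle w,u\rangle\ge1-\Sigma/2$. If $\nu>0$, the former inequality is equivalent to

$$\Sigma\le\frac{R^2-(\|d\|-\nu)^2}{2\nu}. \tag{12}$$

The first case of the proposition is $R\ge2\nu$. If $\|d\|\le R-\nu$, which always holds for $\nu\le0$, then $\Sigma\le2(R-\nu)=2(1-t\lambda)$. Otherwise, (12) gives the same bound. Equality is attained with $\phi=0$.

If $R<2\nu$, then (12) gives $\Sigma\le R^2/(2\nu)$, which yields the second formula. For equality, take $f(x)=\frac12\langle Bx,x\rangle$ with $B=\operatorname{diag}(\lambda,L)$. Then (12) is an equality, and $\|d\|$ takes every value between $|R-\nu|$ and $R+\nu$. Choose $u$ with $\|d\|=\nu$, and let $\phi$ be the indicator function of the span of $p:=\frac12(d+\|d\|u)$. Since $\langle d-p,p\rangle=0$, we have $w=u-p$ and $\langle w,u\rangle=1-\Sigma/2$.

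Finally,

$$4(R^2-4\nu)=\big(t(\sqrt L+\sqrt\lambda)^2-4\big)\big(t(\sqrt L-\sqrt\lambda)^2-4\big),$$

and the first factor is positive when $t>4/(L+3\lambda)$. □

## 3 Trust-Region Algorithm

Given $x_k\in\operatorname{dom}\phi$ and a radius $\Delta_k>0$, the algorithm forms $m_k:=f_k+\phi$ and selects a trial point $x_k^+=x_k+s_k$ in

$$\mathcal B_k:=\{x:\|x-x_k\|\le\kappa_{\rm rad}\Delta_k\}.$$

We write

$$h_k:=\|G_k(x_k)\|,\qquad\mathrm{pred}_k:=m_k(x_k)-m_k(x_k^+),\qquad\mathrm{ared}_k:=F(x_k)-F(x_k^+).$$

The algorithm computes an approximation $\mathrm{cred}_k$ of $\mathrm{ared}_k$ and sets $\rho_k:=\mathrm{cred}_k/\mathrm{pred}_k$. With parameters $0<\eta_1<\eta_2<1$ and $0<\gamma_1\le\gamma_2<1\le\gamma_3$, it updates as follows.

| Ratio | $x_{k+1}$ | $\Delta_{k+1}/\Delta_k$ lies in |
|---|---|---|
| $\rho_k<\eta_1$ | $x_k$ | $[\gamma_1,\gamma_2]$ |
| $\eta_1\le\rho_k<\eta_2$ | $x_k^+$ | $[\gamma_2,1]$ |
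| $\rho_k\ge\eta_2$ | $x_k^+$ | $[1,\gamma_3]$ |

We use the following assumptions on a run.

**H3** *We have $h_k>0$ for all $k$, $x_k\to\bar x$, and $x_k^+\in U$ for large $k$. Moreover, $\mathrm{ared}_k-\mathrm{cred}_k=o(\mathrm{pred}_k)$, and $\mathrm{pred}_k\ge c_0h_k\min\{h_k,\Delta_k\}$ for some $c_0>0$.*

**H4** *For large $k$, the gradients $\nabla f_k$ are strongly monotone and Lipschitz on $U$, with constants independent of $k$. For every sequence $v_k\to\bar x$,*

$$\|\nabla f_k(v_k)-\nabla f(v_k)\|=o(\|v_k-x_k\|+h_k).$$

**H5** *The tolerances $\tau_k\ge0$ are bounded, and $\bar\tau:=\limsup_k\tau_k$. If some point of $\mathcal B_k$ satisfies (2), then so does $x_k^+$.*

The last two conditions in H3 follow from [1, A2–A3] when the model curvature is bounded, and H5 is [1, S3]. The accuracy condition in H4 is weaker than [1, M5], since it allows gradient errors of size $o(h_k)$. The next lemma needs no assumption on the inner iterations.

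**Lemma 2** *Let H1 and H3–H5 hold. Then $\inf_k\Delta_k>0$. For large $k$, the trial point is accepted, $x_k\ne\bar x$, and*

$$h(x_{k+1})\le(\tau_k+o(1))\,h(x_k).$$

*Proof* Nonexpansivity of the proximity operator gives $\|G_k(x)-G(x)\|\le\|\nabla f_k(x)-\nabla f(x)\|$. By H4, $h(x_k)=(1+o(1))h_k$. Hence $h_k\to0$, and $x_k\ne\bar x$ for large $k$.

Let $\hat x_k$ minimize $m_k$ over a fixed closed ball in $U$ centered at $\bar x$. Comparing the optimality conditions of $\hat x_k$ and $\bar x$ and using strong monotonicity, we obtain

$$\|\hat x_k-\bar x\|=O(\|\nabla f_k(\bar x)-\nabla f(\bar x)\|)\to0.$$

For large $k$, the point $\hat x_k$ is therefore interior to the ball, and $G_k(\hat x_k)=0$.

The proof of (10) does not use criticality of $\bar x$, so it also applies to $G_k$. Thus there is a constant $C$ such that every $x\in U$ satisfying (2), including $\hat x_k$, has $\|x-x_k\|\le Ch_k$. If $\hat x_k\in\mathcal B_k$, then $x_k^+$ satisfies (2) by H5. If not, then $\|s_k\|<\|\hat x_k-x_k\|$. In both cases, $\|s_k\|\le Ch_k$.

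It follows that $\mathrm{pred}_k\ge c_0\min\{C^{-1},\kappa_{\rm rad}^{-1}\}h_k\|s_k\|$. By the mean value theorem and H4, $|\mathrm{ared}_k-\mathrm{pred}_k|=o(h_k)\|s_k\|$. Hence $\rho_k\to1$, so eventually every step is accepted and the radius does not decrease. Since $h_k\to0$, we then have $\hat x_k\in\mathcal B_k$ for large $k$. Consequently, $x_{k+1}$ satisfies (2), and H4 gives $h(x_{k+1})\le\tau_kh_k+o(h_k)$. □

## 4 Worst-Case Trial Steps

Our examples use the Taylor model

$$f_k(x)=\langle\nabla f(x_k),x-x_k\rangle+\tfrac12\langle\nabla^2f(x_k)(x-x_k),x-x_k\rangle. \tag{13}$$

For this model, the Armijo condition [1, S1] can be rearranged as follows.

**H6** *There is $\mu\in(0,1)$ such that each trial point is reached through points $x_k=x_{k,0},\dots,x_{k,n_k}=x_k^+$ of $\mathcal B_k$, whose increments $d_{k,i}:=x_{k,i+1}-x_{k,i}$ satisfy*

$$m_k(x_{k,i})-m_k(x_{k,i+1})\ge\frac{\mu}{2(1-\mu)}\langle\nabla^2f(x_k)d_{k,i},d_{k,i}\rangle.$$

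We call a run in $U$ a *Newton run* if it uses (13) and exact function values, satisfies H3 and H6 with $n_k=1$, and every trial point satisfies (2) and is accepted. Under H1–H2, a Newton run satisfies H4–H5. It also satisfies assumptions M1–M5, A1–A3 and S1–S3 of [1], with $m=\lambda$, $\kappa_{\rm curv}=L$ and $U_k=X$.

The next lemma assembles isolated bad steps into one Newton run.

**Lemma 3** *Let H1–H2 hold, and let $\bar\tau>0$ and $\mu\in(0,\frac12)$. Suppose that the points $y_j,z_j\in(U\cap\operatorname{dom}\phi)\setminus\{\bar x\}$ satisfy*

$$E(y_j)\to0,\qquad\frac{E(z_j)}{E(y_j)}\to0,\qquad\frac{h(z_j)}{h(y_j)}\to\bar\tau.$$

*After passing to a subsequence of the pairs, $y_1,z_1,y_2,z_2,\dots$ is a Newton run with $\tau_k\to\bar\tau$ and $E(x_{k+1})/E(x_k)\to0$.*

*Proof* By (4) and (10), both sequences converge to $\bar x$, and $E$ and $h$ are positive along them and tend to zero. Pass to a subsequence with $E(y_{j+1})/E(z_j)\to0$ and $h(y_{j+1})/h(z_j)\to0$. Let $\{x_k\}$ be the interlaced sequence, and put $x_k^+:=x_{k+1}$ and $E_k:=E(x_k)$. Then $E_{k+1}=o(E_k)$ and $\limsup h_{k+1}/h_k=\bar\tau$.

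By (4) and (10), $\|s_k\|=O(h_k)$ and $h_k^2=O(E_k)$. Taylor's theorem gives

$$\|G_k(x_{k+1})\|=h_{k+1}+o(h_k),\qquad\mathrm{pred}_k=E_k-E_{k+1}+o(h_k^2)=(1+o(1))E_k.$$

Thus (2) holds with $\tau_k:=\max\{\bar\tau,\|G_k(x_{k+1})\|/h_k\}\to\bar\tau$. Moreover, $\rho_k\to1$, and $\mathrm{pred}_k\ge c_0h_k^2$ for some $c_0>0$ and all large $k$.

The first inequality in (4) gives $E_k\ge(\frac12-o(1))\|x_k-\bar x\|_B^2$. Therefore

$$\tfrac12\langle\nabla^2f(x_k)s_k,s_k\rangle\le(1+o(1))E_k.$$

Since $\mu/(1-\mu)<1$, the inequality in H6 holds for large $k$. We discard finitely many pairs and take $\Delta_k\equiv1$. □

In particular, the objective values converge q-superlinearly in all examples of the next section. The failure of q-linear convergence there is not caused by poor descent.

## 5 Sharp Tolerance Thresholds

For a norm $N$ on $X$, define the q-factor

$$Q_N:=\limsup_{k\to\infty}\frac{N(x_{k+1}-\bar x)}{N(x_k-\bar x)}.$$

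Convergence is q-linear in $N$ when $Q_N<1$. We write $Q_X$ for the q-factor in $\|\cdot\|$ and $Q_B$ for that in $\|\cdot\|_B$.

**Theorem 2** *If H1 and H3–H5 hold, then $Q_X\le\bar\tau/\tau_X$. If H2 also holds, then $Q_B\le\bar\tau/\tau_B$.*

*Proof* The first bound follows from Lemma 2 and (10) with $y=\bar x$.

For the second, form $a_\pm$ from $u=x-\bar x\ne0$ and $v=tBu$. The spectrum of $B$ lies in $[\lambda,L]$, so

$$\frac{\|u-v\|}{\|u+v\|}\le\max_{b\in[\lambda,L]}\frac{|1-tb|}{1+tb}=\frac{1-\tau_B}{1+\tau_B}.$$

This says that $a_-\ge\tau_Ba_+$. Since $a_-a_+=t\|u\|_B^2$, we obtain

$$a_-\ge\sqrt{t\tau_B}\,\|u\|_B,\qquad a_+\le\sqrt{t/\tau_B}\,\|u\|_B.$$

Replacing $v$ by $t(\nabla f(x)-\nabla f(\bar x))$ changes $a_\pm$ by $o(\|u\|)$. Lemma 1 therefore gives, as $x\to\bar x$,

$$\big(\tau_B^{1/2}-o(1)\big)\|x-\bar x\|_B\le\sqrt t\,h(x)\le\big(\tau_B^{-1/2}+o(1)\big)\|x-\bar x\|_B.$$

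The claim follows from Lemma 2. □

Neither bound can be improved, and the energy norm is optimal in the worst case.

**Theorem 3** *Let $0<\lambda\le L$, $t>0$ and $\bar\tau>0$.*

1. *There are a problem (5) on $\mathbb R^4$, with $B$ having spectrum $\{\lambda,L\}$, and a Newton run with $\tau_k\to\bar\tau$ and $Q_X=\bar\tau/\tau_X$.*
2. *For problem (5) with $B=\operatorname{diag}(\lambda,L)$, there is a Newton run with $\tau_k\to\bar\tau$ and $Q_N\ge\bar\tau/\tau_B$ for every norm $N$.*

*Proof* For part 1, take $B_\pm$ and $u_\pm$ from Theorem 1. Let $B:=B_+\oplus B_-$ and $\theta:=\bar\tau/\tau_X$, and put

$$y_j:=(u_+,0)/j,\qquad z_j:=(0,-\theta u_-)/j.$$

For large $j$, we have $h(y_j)=\ell_+/j$ and $h(z_j)=\theta\ell_-/j=\bar\tau h(y_j)$. Since $u_\pm\ge0$, (6) shows that $E(y_j)$ is of exact order $1/j$, whereas $E(z_j)=O(1/j^2)$. Lemma 3 gives a Newton run with $Q_X\ge\|z_j\|/\|y_j\|=\theta$. Equality follows from Theorem 2.

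For part 2, choose $b\in\{\lambda,L\}$ with $\min\{tb,1/(tb)\}=\tau_B$, and let $u$ be the corresponding coordinate vector. Put $\theta:=\bar\tau/\tau_B$, $y_j:=u/j$ and $z_j:=-\theta y_j$. By (6),

$$tG(y_j)=\max\{1,tb\}\,y_j,\qquad tG(z_j)=\min\{1,tb\}\,z_j.$$

Hence $G(z_j)=-\bar\tau G(y_j)$. The values of $E$ behave as in part 1, so Lemma 3 applies. Every norm satisfies $N(z_j)=\theta N(y_j)$. □

Thus q-linear convergence is guaranteed in the norm of $X$ exactly when $\bar\tau<\tau_X$. Under H2, it is guaranteed in some norm exactly when $\bar\tau<\tau_B$. Because $G(z_j)=-\bar\tau G(y_j)$ in part 2, changing the norm in the test (2) does not help either.

Taking $\phi=0$ in (10) shows that $\ell_-\le\lambda$ and $\ell_+\ge L$. Hence $\tau_X\le1/\kappa$, with equality for $t\in[t_-,t_+]$. Likewise, $\tau_B\le1/\sqrt\kappa$, with equality only at $t=(\lambda L)^{-1/2}$.

**Remark 1** Part 1 of [1, Th. 3] requires a correction. For $\lambda=L=1$ and $t=2$, condition (3) reads $\bar\tau<2/3$, whereas $\tau_X=1/2$. With $\bar\tau=0.6$, Theorem 3 gives a run that meets all hypotheses of [1, Th. 3] and whose error grows by the factor $1.2$ at every other step. The cause is that the proof in [1] uses the modulus $m$ where [1, Lem. 2] provides $m-\frac12tM_k^2$. The value of this constant does not matter for the superlinear and quadratic rates proved there.

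Problem (5) violates strict complementarity. For an $\ell^1$ penalty on $\mathbb R^n$, strict complementarity makes $G$ differentiable at $\bar x$, and Lemma 2 then gives $Q_N\le\bar\tau$ for $N=\|G'(\bar x)\,\cdot\,\|$. Our next result shows that this remedy fails in function space.

Let $\Omega\subset\mathbb R^d$ be bounded and open, and suppose that

$$X=L^2(\Omega),\qquad\phi=\beta\|\cdot\|_{L^1},\qquad B=\alpha I+K, \tag{14}$$

where $\alpha,\beta>0$ and $K$ is compact. The standard example is $f(x)=\frac12\|Sx-y_d\|^2+\frac\alpha2\|x\|^2$ with a compact linear solution operator $S$ [20]. Define

$$q(x):=\alpha x-\nabla f(x),\qquad\bar q:=q(\bar x),\qquad\tau_\alpha:=\min\Big\{t\alpha,\frac1{t\alpha}\Big\},$$

and let $\chi$ be the characteristic function of $\{|\bar q|>\beta\}$.

*Strict complementarity* means that $|\bar q|\ne\beta$ almost everywhere. We say that the problem has a *free boundary* if $\operatorname{ess\,inf}\big||\bar q|-\beta\big|=0$. This holds, for instance, if $\Omega$ is connected, $\bar q$ is continuous, and both $\{\bar x=0\}$ and $\{\bar x\ne0\}$ have positive measure.

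**Theorem 4** *Let H1, H2 and (14) hold.*

1. *Under strict complementarity, $N(u):=\|u+\alpha^{-1}\chi Ku\|$ is an equivalent norm on $X$, and every run satisfying H3–H5 has $Q_N\le\bar\tau/\tau_\alpha$.*
2. *If the problem has a free boundary, then for each $\bar\tau>0$ there is a Newton run with $\tau_k\to\bar\tau$ and $Q_N\ge\bar\tau/\tau_\alpha$ for every norm $N$.*

*Proof* Let $\operatorname{soft}_c(\xi):=\operatorname{sign}(\xi)\max\{|\xi|-c,0\}$. Pointwise, $G(x)=\Gamma(x,q(x))$, where $\Gamma$ is the Lipschitz function

$$\Gamma(\xi,p):=\tfrac1t\big(\xi-\operatorname{soft}_{t\beta}((1-t\alpha)\xi+tp)\big).$$

The function $\Gamma(\cdot,p)$ is piecewise linear with slopes $\alpha$ and $1/t$, and it vanishes at $\psi(p):=\operatorname{soft}_\beta(p)/\alpha$. Let $\alpha_-$ and $\alpha_+$ be the smaller and the larger of these slopes, so that $\alpha_-/\alpha_+=\tau_\alpha$. With $\Phi(x):=x-\psi(q(x))$, we obtain

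$$\alpha_-\|\Phi(x)\|\le h(x)\le\alpha_+\|\Phi(x)\|. \tag{15}$$

In particular, $\bar x=\psi(\bar q)$. We also have $q(\bar x+u)=\bar q-Ku+o(\|u\|)$.

For part 1, strict complementarity and dominated convergence give, for each $p\in X$,

$$\epsilon^{-1}\big(\psi(\bar q+\epsilon p)-\psi(\bar q)\big)\to\alpha^{-1}\chi p\quad\text{in }X\text{ as }\epsilon\to0.$$

These quotients are uniformly Lipschitz in $p$. The convergence is therefore uniform on the relatively compact set $\{-Ku:\|u\|=1\}$, and so

$$\Phi(\bar x+u)=u+\alpha^{-1}\chi Ku+o(\|u\|).$$

By (10), (15) and homogeneity, $N(u)\ge(\ell_-/\alpha_+)\|u\|$. Thus $N$ is an equivalent norm, and (15) with Lemma 2 gives the bound on $Q_N$.

For part 2, let $\epsilon_j:=1/j$. After the substitution $x\mapsto-x$ if necessary, there are sets $\Omega_j$ with $0<|\Omega_j|\to0$ on which $|\bar q+\beta|\le\epsilon_j^2$. On these sets, $|\bar x|\le\epsilon_j^2/\alpha$.

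Put $u_j:=\epsilon_j1_{\Omega_j}$. The unit vectors $u_j/\|u_j\|$ converge weakly to zero, so $Ku_j=o(\|u_j\|)$. For fixed $r\in\mathbb R$, it follows that

$$G(\bar x+ru_j)=\Gamma(\bar x+ru_j,\bar q)+o(\|u_j\|).$$

The first term vanishes outside $\Omega_j$ and equals $\Gamma(r\epsilon_j,-\beta)+O(\epsilon_j^2)$ on $\Omega_j$. For small $\xi$, we have $\Gamma(\xi,-\beta)=\max\{\alpha\xi,\xi/t\}$. Therefore

$$G(\bar x+ru_j)=\max\{\alpha_-r,\alpha_+r\}\,u_j+o(\|u_j\|).$$

Since $\nabla f(\bar x)=\alpha\bar x-\bar q=\beta+O(\epsilon_j^2)$ on $\Omega_j$, we also have

$$E(\bar x+ru_j)=\big(\beta(|r|+r)\epsilon_j+O(\epsilon_j^2)\big)|\Omega_j|.$$

With $\theta:=\bar\tau/\tau_\alpha$, the points $y_j:=\bar x+u_j$ and $z_j:=\bar x-\theta u_j$ satisfy the hypotheses of Lemma 3 for large $j$. Every norm satisfies $N(z_j-\bar x)=\theta N(y_j-\bar x)$. □

When both conditions hold, the full range $\bar\tau<1$ of [3] is available if and only if $t=1/\alpha$. This is also the scaling used by semismooth Newton methods in function space [20, 21]. By contrast, for $t=1$, $\alpha=10^{-4}$ and $\bar\tau=10^{-2}$, the error can grow by a factor of $100$ infinitely often, in every norm.

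## 6 Sharp Growth of the Inner Iteration Count

We now turn to [1, Th. 2], which controls the radius through the Armijo condition H6 and does not assume H5.

**Theorem 5** *Consider runs that use the Taylor model (13) and satisfy H3 and H6.*

1. *Let H1–H2 hold, let $\nabla^2f$ be Lipschitz on $U$, and let $\phi$ be Lipschitz on $U\cap\operatorname{dom}\phi$. If $n_k=o(\sqrt k)$, then $\rho_k\to1$ and $\inf_k\Delta_k>0$.*
2. *Let $X=\mathbb R^2$, $f(a,b)=\frac12(a^2+b^2+b-\sin b)$ and $\phi(a,b)=|a|$. For every $\varepsilon>0$ and every radius update allowed in Section 3, there is such a run with exact function values, $\limsup n_k/\sqrt k\le\varepsilon$, and $\Delta_k\to0$. It has $\mu=\frac12$, and its constant $c_0$ depends on $\varepsilon$.*

*Proof* For part 1, we consider only large $k$ and write $c,C$ for positive constants independent of $k$. Let $E_k:=E(x_k)$. By (4), (10) and the Lipschitz assumptions,

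$$ch_k^2\le E_k\le Ch_k,\qquad|\mathrm{ared}_k-\mathrm{pred}_k|\le C\|s_k\|^3. \tag{16}$$

We first show that $E_k\le C/k$. If $\Delta_k\le h_k$, then H3 and (16) give $|\rho_k-1|\le Ch_k+o(1)$, so the radius is not reduced. Hence $\Delta_{k+1}\ge\min\{\Delta_k,\gamma_1h_k\}$.

Accepted steps satisfy $\mathrm{ared}_k\ge\frac12\eta_1\mathrm{pred}_k$, so $E_k$ is nonincreasing. By induction, $\Delta_k\ge cE_k$. Each accepted step therefore gives $E_{k+1}\le E_k-cE_k^2$, and so $1/E_{k+1}\ge1/E_k+c$. Thus the number $A_k$ of steps accepted before iteration $k$ is at most $C/E_k$. Taking logarithms in

$$cE_k\le\Delta_k\le\Delta_1\gamma_3^{A_k}\gamma_2^{k-1-A_k}$$

now gives $k\le C/E_k$.

Next, let $\hat x_k$ minimize $m_k$ over $X$. Applying (10) to the model gives $\|\hat x_k-x_k\|\le Ch_k$, so $\hat x_k\in U$. By strong convexity, $\mathrm{pred}_k>0$ and Taylor's theorem,

$$\tfrac\lambda2\|x_k^+-\hat x_k\|^2\le m_k(x_k)-m_k(\hat x_k)\le E_k+Ch_k^3\le CE_k.$$

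Hence $\|s_k\|\le C\sqrt{E_k}\le C/\sqrt k$.

Finally, H6 and the Cauchy–Schwarz inequality give

$$\mathrm{pred}_k\ge c\sum_i\|d_{k,i}\|^2\ge c\|s_k\|^2/n_k.$$

With (16), this yields $|\rho_k-1|\le Cn_k/\sqrt k+o(1)\to0$. The radius is therefore eventually nondecreasing.

For part 2, the data satisfy the hypotheses of part 1 with $\bar x=0$, $\lambda=\frac12$ and $L=\frac32$. All iterates will have the form $x_k=(\xi_k,0)$, where $0<\xi_k\le\xi_1$ and $\xi_1$ is sufficiently small. At such a point, $h_k=\xi_k/t$, and up to an additive constant,

$$m_k(a,b)=\tfrac12(a^2+b^2)+|a|.$$

Fix $\delta\in(0,1]$ and write $\xi=\xi_k$. We use two kinds of trial steps.

The *short step* moves to $(\xi-\delta\xi^2,0)$ in one inner iteration. It satisfies the inequality in H6 and has $\mathrm{ared}_k=\mathrm{pred}_k\ge\delta\xi^2$.

The *long step* uses $n:=\lceil20/\sqrt\xi\,\rceil$ inner iterations. With $\omega:=\sqrt\xi/n$, its inner points are

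$$(a_i,b_i):=\big(\xi-\tfrac12i^2\omega^2-i\omega^2,\ i\omega\big),\qquad i=0,\dots,n.$$

The $a_i$ are positive and decreasing, and $a_i+\frac12b_i^2=\xi-i\omega^2$. Each inner iteration therefore reduces the model by at least $\omega^2$. Also, $a_i-a_{i+1}\le(n+1)\omega^2\le\omega$, so $\|d_{k,i}\|^2\le2\omega^2$. Hence the inequality in H6 holds with $\mu=\frac12$, and all inner points lie within distance $2\sqrt\xi$ of $x_k$. For small $\xi$,

$$\xi^2\le\frac\xi n\le\mathrm{pred}_k\le\frac{\xi^{3/2}}{20}+\frac{\xi^2}2,\qquad\mathrm{ared}_k=\mathrm{pred}_k-\frac{\xi^{3/2}}{12}+O(\xi^{5/2})<0.$$

The long step is thus rejected. Both kinds of steps have $\mathrm{pred}_k\ge\delta t^2h_k^2$, as H3 requires.

Start with $\kappa_{\rm rad}\Delta_1=2\sqrt{\xi_1}$. Propose the long step if $\kappa_{\rm rad}\Delta_k\ge2\sqrt{\xi_k}$, and the short step otherwise. By induction, $\kappa_{\rm rad}\Delta_k\ge2\gamma_1\sqrt{\xi_k}$, so the short step always lies in $\mathcal B_k$.

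Only finitely many long steps can occur in succession. There are therefore infinitely many short steps, and $\xi_k\to0$. After a short step at iteration $j$, the radius is at most $2\gamma_3\sqrt{\xi_j}/\kappa_{\rm rad}$, and it does not increase before the next short step. Hence $\Delta_k\to0$.

Finally, $1/\xi_{k+1}\le1/\xi_k+2\delta$, which gives $\limsup n_k/\sqrt k\le20\sqrt{2\delta}$. Choosing $\delta$ small completes the proof. □

The run in part 2 satisfies every hypothesis of [1, Th. 2] except the fixed cap on $n_k$.

## References

[1] Baraldi, R.J., Kouri, D.P.: Local convergence analysis of an inexact trust-region method for nonsmooth optimization. Optim. Lett. **18**, 663–680 (2024). Statements and numbering refer to the preprint version.

[2] Baraldi, R.J., Kouri, D.P.: A proximal trust-region method for nonsmooth optimization with inexact function and gradient evaluations. Math. Program. **201**, 559–598 (2023)

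[3] Dembo, R.S., Eisenstat, S.C., Steihaug, T.: Inexact Newton methods. SIAM J. Numer. Anal. **19**(2), 400–408 (1982)

[4] Conn, A.R., Gould, N.I.M., Toint, P.L.: Trust Region Methods. SIAM, Philadelphia (2000)

[5] Lin, C.-J., Moré, J.J.: Newton's method for large bound-constrained optimization problems. SIAM J. Optim. **9**(4), 1100–1127 (1999)

[6] Lee, J.D., Sun, Y., Saunders, M.A.: Proximal Newton-type methods for minimizing composite functions. SIAM J. Optim. **24**(3), 1420–1443 (2014)

[7] Byrd, R.H., Nocedal, J., Oztoprak, F.: An inexact successive quadratic approximation method for L-1 regularized optimization. Math. Program. **157**(2), 375–396 (2016)

[8] Kanzow, C., Lechner, T.: Globalized inexact proximal Newton-type methods for nonconvex composite functions. Comput. Optim. Appl. **78**(2), 377–410 (2021)

[9] Pötzl, B., Schiela, A., Jaap, P.: Inexact proximal Newton methods in Hilbert spaces. Comput. Optim. Appl. **87**, 1–37 (2024)

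[10] Lee, C.-P., Wright, S.J.: Revisiting superlinear convergence of proximal Newton-like methods to degenerate solutions. arXiv:2602.10470 (2026)

[11] Farias Maia, L., Baraldi, R., Kouri, D.P.: An inexact weighted proximal trust-region method. arXiv:2601.09024 (2026)

[12] Mei, S.: Tight stationarity transfer and repeatability for inexact proximal-gradient methods. arXiv:2610.38310 (2026)

[13] Pang, J.-S.: A posteriori error bounds for the linearly-constrained variational inequality problem. Math. Oper. Res. **12**(3), 474–484 (1987)

[14] Taylor, A.B., Hendrickx, J.M., Glineur, F.: Exact worst-case convergence rates of the proximal gradient method for composite convex minimization. J. Optim. Theory Appl. **178**, 455–476 (2018)

[15] Solodov, M.V., Tseng, P.: Modified projection-type methods for monotone variational inequalities. SIAM J. Control Optim. **34**(5), 1814–1830 (1996)

[16] He, B.: A class of projection and contraction methods for monotone variational inequalities. Appl. Math. Optim. **35**, 69–76 (1997)

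[17] Ryu, E.K., Hannah, R., Yin, W.: Scaled relative graphs: nonexpansive operators via 2D Euclidean geometry. Math. Program. **194**, 569–619 (2022)

[18] Giselsson, P., Boyd, S.: Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. IEEE Trans. Automat. Control **62**(2), 532–544 (2017)

[19] Zhao, Y.-B., Li, D.: Monotonicity of fixed point and normal mappings associated with variational inequality and its application. SIAM J. Optim. **11**(4), 962–973 (2001)

[20] Stadler, G.: Elliptic optimal control problems with $L^1$-control cost and applications for the placement of control devices. Comput. Optim. Appl. **44**, 159–181 (2009)

[21] Hintermüller, M., Ito, K., Kunisch, K.: The primal-dual active set strategy as a semismooth Newton method. SIAM J. Optim. **13**(3), 865–888 (2002)
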